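# Designing Exit-Proof Contextual Multi-Armed Bandit Auctions with Square-Root Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pay-per-click auctions whose click-through rates are unknown linear functions of the user's context. Advertisers bid once, pay as they go, and may leave after any round. The platform does not know the horizon $T$. The standard way to combine truthfulness with regret $\sqrt T$ is to resample the bids. It fails in this setting: an advertiser gains $\Omega(T)$ by overbidding and leaving at its first positive charge.

We construct a mechanism, *M-FreshLin*, that is ex-post truthful and ex-post individually rational at every horizon. With i.i.d. contexts it is also exactly *exit-proof*: no combination of a false bid and an adaptive departure time is profitable, even for an advertiser who knows the horizon and the click model and sees all past coin tosses. Its regret with $d$-dimensional contexts is $\tilde O(\sqrt{dT})$ for any fixed number $n$ of advertisers. A second parameter setting gives $\mathrm{poly}(n)\,(dT)^{1/2+o(1)}$. The regret bounds and exact exit-proofness assume a known positive lower bound on the click-through rates.

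## 1 Introduction

In a sponsored search auction, a platform (the *center*) repeatedly chooses an ad, and the advertiser (the *agent*) pays if the ad is clicked. The center must learn the click-through rates (CTRs) while eliciting each agent's private value per click. This is a multi-armed bandit (MAB) problem with strategic arms.

Deterministic truthful mechanisms must essentially separate exploration from exploitation, which costs regret of order $T^{2/3}$ [7, 11]. Babaioff, Kleinberg and Slivkins [6] reached $\tilde O(\sqrt T)$ by running a monotone allocation rule on randomly resampled bids. Hu and Simchi-Levi [13] recently obtained this rate for adversarial clicks, with the same method of payment.

With contexts, Gatti, Lazaric and Trovò [12] gave an exploration-separated mechanism. Abhishek, Jain and Gujar [2] then asked for an ex-post truthful mechanism with three properties: low regret, no knowledge of $T$, and no free rounds that an agent could consume before dropping out. One of their mechanisms can have linear regret, and the other needs $T$. Neither is analyzed against agents who actually leave, and both use resampled bids.

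The three goals are hard to meet together. With a known last round, the center could withhold all rebates until then and cancel them on exit. Without one, truthfulness at every horizon fixes the expected payment of every round [15]. That payment depends on clicks the center has not seen, so it is estimated with random errors. An agent can stay while the errors favor it and leave when they do not.

The closest work on withdrawal is by Chen, Feng and Zhao [9]. In procurement with finitely many contexts, they let an agent withdraw after an exploration phase. Under a margin condition they obtain regret $\tilde O(\sqrt T)$ with a deviation gain of $\tilde O(T^{3/4})$, and they show that this trade-off is tight when payments are frozen after exploration. Participation after every history is also studied in dynamic mechanism design [8], but with a known prior.

### Contributions

We formalize the third goal of [2] as *exit-proofness* and show that all three goals can be met at once.

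- We show that pay-as-you-go resampling permits a linear gain from exit, for every allocation rule with sublinear regret (Proposition 1).
- We design *FreshLin*, an allocation rule that does not know $T$. Its regret is $\tilde O(\sqrt{dT})$ for fixed $n$, or $\mathrm{poly}(n)(dT)^{1/2+o(1)}$ (Theorem 1). It is monotone for every realization and every outcome of its coins (Theorem 2).
- We add payments to obtain *M-FreshLin*, which is ex-post truthful and individually rational (Theorem 3). On every realization, the gain from exit is at most of the order of the regret bound (Theorem 4).
- Our main result is that with i.i.d. contexts **the gain from exit is exactly zero** (Theorem 5).

Regret $\Omega(\sqrt T)$ is unavoidable even without incentives [5], so the right to leave does not change the optimal exponent. We know of no earlier exit-proof mechanism for an unknown horizon with a regret exponent below $2/3$, even without contexts.

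We borrow several tools. Learning in statistically independent stages is from [4, 10], and designated agents are from [6, 2]. Unbiased payment estimates are from [3, 6], and ours telescopes over levels as in [17]. The interpolation is a version of McShane's formula [14]. Mixing in a strictly truthful mechanism to remove a small gain from lying appears in [16].

## 2 Preliminaries

### 2.1 Model and Notation

There are $n\ge2$ agents. Agent $i$ has value $v_i\in(0,1]$ per click and submits one bid $b_i\in(0,1]$. A *realization* lists, for each round $t$, a context $x_t\in\mathbb R^d$ with $\|x_t\|_2\le1$ and potential clicks $r_{i,t}\in\{0,1\}$.

In round $t$ the center sees $x_t$, displays an agent $I_t$, and observes only $r_{I_t,t}$. On a click, $I_t$ pays a price $p_t$. As in the mechanisms of [2, 6], a price may be negative. There are no other transfers, and the center is never told $T$.

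In a *linear environment*, the contexts do not depend on the center's actions. Given the contexts, different rounds are independent and
$$\mathbb E\, r_{i,t}=\mu_i(x_t)=\theta_i^\top x_t\in[\mu_0,1],\qquad \|\theta_i\|_2\le1 .$$
The $\theta_i$ are unknown. The floor $\mu_0>0$ is known, an assumption not made in [2]. The environment is *i.i.d.* if the pairs $(x_t,r_{\cdot,t})$ are i.i.d., with an arbitrary context distribution. The regret is
$$R_T=\sum_{t\le T}\Big(\max_i b_i\mu_i(x_t)-b_{I_t}\mu_{I_t}(x_t)\Big).$$

We use log-bids $z_i=\ln b_i$, and $\|\cdot\|$ denotes the sup norm on $\mathbb R^n$. For $w\in\mathbb R^n$ put
$$\operatorname{gap}_k(w)=\max_l w_l-w_k,\qquad \operatorname{mar}_i(w)=w_i-\max_{k\ne i}w_k .$$
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

### 2.2 Game Theoretic Properties

Let $\mathcal F_t$ contain the contexts, all potential clicks and all coins of the center through round $t$. An *exit time* is a stopping time $\tau\in\{0,\dots,T\}$ for this filtration. With the other bids fixed and the other agents staying, agent $i$'s utility is
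$$U_i(b_i,\tau)=\mathbb E\sum_{t\le\tau}\mathbf 1\{I_t=i\}\,r_{i,t}\,(v_i-p_t).$$

**Definition 1 (EPIC, EPIR).** A mechanism is *ex-post incentive compatible* if $U_i(v_i,T)\ge U_i(b_i,T)$ for every realization, horizon, agent, value and bid vector. Here the expectation is only over the center's coins. It is *ex-post individually rational* if $p_t\le b_{I_t}$ always.

**Definition 2 (Exit-proofness).** For a realization or an environment, the *exit gain* is
$$\sup_{b_i,\tau}U_i(b_i,\tau)-U_i(v_i,T).$$
The mechanism is *exit-proof* there if this gain is zero for all $T$, $i$, $v_i$ and $b_{-i}$.

The deviation may depend on $T$, $b_{-i}$ and the environment, so in effect the agent knows all three.

### 2.3 Self-Resampling

The mechanisms of [2] use the following procedure from [6], with a parameter $\delta$. Independently with probability $\delta$, each bid is multiplied by $u^{1/(1-\delta)}$, where $u$ is uniform on $[0,1]$. An allocation rule is run on the modified bids. Agent $i$ pays $b_i$ per click if its bid was unchanged, and $b_i(1-1/\delta)$ otherwise.

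**Proposition 1.** *Let $\delta\le1/2$. Take one context and two ads that are always clicked. If the allocation rule has expected regret at most $R$ on this instance for all bids, then the exit gain can be at least $T/8-R-1$.*

*Proof.* Let $b_2=1/4$ and $v_1=1/100$. Truthful bidding earns agent 1 at most $\delta(v_1/\delta)T=T/100$.

Suppose it bids $1$ and leaves after its first positive charge. If its bid is unchanged, it loses at most $1$. Otherwise each click earns at least $1/\delta-1$. With probability $\delta(1-2^{\delta-1})\ge0.29\delta$, its bid is modified and remains at least $1/2$. Each round given to agent 2 then has regret at least $1/4$, so agent 1 expects at least $T-4R$ clicks. The deviation therefore earns at least $(T-4R)/7-1$. ∎

This does not contradict [6], where agents cannot leave and payments are settled at the end.

## 3 *FreshLin*: A Monotone Rule that Forgets

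*FreshLin* refines its CTR estimates in stages. A stage that can move prices by about $a$ discards its data roughly every $\sqrt T/a$ rounds. The pricing error that an agent can foresee at any moment then totals only about $\sqrt T$ per stage.

To ensure monotonicity, the estimates are defined for all bid vectors at once, as slowly varying functions of the bids. The center evaluates them only where it has the data.

### 3.1 The Allocation Rule

**Parameters.** Time is divided into epochs of lengths $1,2,4,\dots$, which share no data. In an epoch of length $L$, let $h=\lceil\ln(ndL/\mu_0)\rceil$. One of two settings is used throughout:

- Setting 1: $P=h$, $\nu=1$, $c=1$.
- Setting 2: $P=\nu=\lceil\sqrt h\rceil$, $c=2000$.

Let $C_0\ge1$ be an absolute constant, chosen in the proof of Theorem 5. Constants hidden by $\lesssim$ do not depend on it. Define
$$\begin{aligned}
&Q=(1000+P)c^P,\qquad \epsilon_s=hQ^{-s},\qquad \ell_s=200h\epsilon_{s-1},\qquad a_s=10c^P\ell_s,\qquad \Lambda=10a_1,\\
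&\alpha=1+\sqrt{n+4h},\qquad M_s=2dh\alpha^2Q^{2s}/\mu_0^2,\qquad N=256n^2h^2e^\nu\lceil2000/c\rceil^nM_1,\\
&m_s=\lceil\sqrt{NL}\rceil Q^{s-1},\qquad K=m_sa_s\ \text{ (the same for all $s$)},\\
&B=C_0na_1/\mu_0,\qquad \eta=B^3K/L,\qquad \beta=B\eta,\qquad q=L^{-1/2}.
\end{aligned}$$
Roughly, $K$ is $\sqrt L$, while $\eta$ and $\beta$ are $1/\sqrt L$. From one epoch to the next, each of $h,\Lambda,K,B$ is nondecreasing and grows by at most an absolute factor. Let $\Lambda^+$ be the value of $\Lambda$ two epochs later.

An epoch is a *learning epoch* if $\beta\le1/2$. Its number of stages $S$ is the least integer with $50\epsilon_S\le\eta$. Then
$$q\le K/L\le B^{-4},\qquad 1\le S\le h,\qquad m_S\le L/(40hB^3). \tag{1}$$
The bound $S\le h$ follows from $50\epsilon_h\le q\le\eta$. The last bound follows from $a_S\ge2000h\epsilon_{S-1}>40h\eta$.

For each $s\le S$, cut the epoch into consecutive *$s$-blocks* of $m_s$ rounds, the last possibly shorter. These partitions are nested.

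**Coins.** Every round draws a uniform *designated agent* $j_t$. In a non-learning epoch every round is *posted*. A learning epoch uses the following further independent draws.

- Each block is *marked* with probability $q$, in its first round.
- Each round is posted with probability $\beta$.
- Each round draws a uniform stage $s_t\le S$ and uniform $u_t,u'_t\in[0,1]$. Put $\zeta_t=\min(4,\eta/u_t')$.
- Each round draws $\xi_t\in\mathbb R^n$. Given $j_t$, its coordinates are independent, with $\xi_{t,j_t}$ uniform on $[-4,4]$ and the others uniform on $[-1,1]$.

Round $t$ is an *$(s,k)$-probe* if it is not posted, $s_t=s$, $j_t=k$ and $\xi_{t,k}\ge3$. This has probability at least $1/(16nh)$.

**Estimates.** For a set $\Psi$ of rounds, let $A_\Psi=I+\sum_{t\in\Psi}x_tx_t^\top$. Its *prediction* for agent $k$ at $x$ is $x^\top A_\Psi^{-1}\sum_{t\in\Psi}r_{k,t}x_t$. At stage $s$, we say that $\Psi$ *covers* $x$ if
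$$\alpha\sqrt{x^\top A_\Psi^{-1}x}\le\mu_0Q^{-s}.$$
Enlarging $\Psi$ preserves covering.

We define functions $f^s_t:\mathbb R^n\to\mathbb R^n$ that estimate the log-CTRs, starting from $f^0_t=0$. The definition uses the whole realization. Lemma 1 shows that the center observes enough of it.

Fix a stage $s$. For $\phi=0,\dots,P$ let
$$\rho_\phi=c^{P-\phi}\ell_s,\qquad \lambda_\phi=e^{-(P-\phi)\nu}.$$
For each grid point $g\in\ell_s\mathbb Z^n$ and agent $k$, define sets of rounds $O_0(g,k)\supseteq\dots\supseteq O_P(g,k)$ as follows.

1. $t\in O_0(g,k)$ if $\operatorname{gap}_k(g+f_t^{s-1}(g))\le6\ell_s$.
2. For $\phi<P$, let $\Psi_{\phi,t}(g,k)$ consist of the $(s,k)$-probes $t'<t$ in the current $s$-block such that $u_{t'}\le\lambda_\phi$ and $t'\in O_\phi(g',k)$ for some grid point $g'$ with $\|g'-g\|\le\rho_\phi$.
3. $t\in O_{\phi+1}(g,k)$ if $t\in O_\phi(g,k)$ and $\Psi_{\phi,t}(g,k)$ does not cover $x_t$.

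Thus $O_0$ holds the rounds in which $k$ is competitive at $g$, and contexts that remain uncovered are sampled at increasing rates.

If $t\in O_\phi(g,k)\setminus O_{\phi+1}(g,k)$ for some $\phi<P$, project the prediction of $\Psi_{\phi,t}(g,k)$ at $x_t$ onto $[\mu_0,1]$ and let $\hat f_{t,k}(g)$ be its logarithm. Otherwise let $\hat f_{t,k}(g)=0$. Write $\operatorname{clip}(\cdot\,;y,\epsilon)$ for projection onto $[y-\epsilon,y+\epsilon]$, and set
$$f^s_{t,k}(z)=\min_{g\in\ell_s\mathbb Z^n}\Big\{\operatorname{clip}\big(\hat f_{t,k}(g);f^{s-1}_{t,k}(z),\epsilon_{s-1}\big)+2\epsilon_{s-1}\big(\|z-g\|/\ell_s-1\big)_+\Big\}. \tag{2}$$

The exploration requested by stage $s$ is
$$\kappa^s_t(z)=\max\big\{(10\rho_\phi-\|z-g\|/100)_+:\ t\in O_\phi(g,k),\ u_t\le\lambda_\phi\big\},$$
where the maximum is over $\phi,g,k$, and is $0$ if none qualifies. Finally, the scores are
$$F^s_t(z)=z+f^s_t(z)+\gamma^s_t(z)\,\xi_t,\qquad \gamma^s_t=\max(\zeta_t,\kappa^1_t,\dots,\kappa^s_t).$$
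We drop the superscript on $f,\gamma,F$ when $s=S$. These functions depend on neither the submitted bids nor the marks.

> **Algorithm 1: *FreshLin*, round $t$, submitted log-bids $z$**
>
> 1. If the round is **posted**, add a uniform draw from $[-2\Lambda^+,2\Lambda^+]$ to $z_{j_t}$, for this round only. Display the agent with the largest coordinate.
> 2. Otherwise, if a block containing $t$ is marked, the round is **audited**. Display $j_t$.
> 3. Otherwise the round is **ordinary**. Display the agent with the largest coordinate of $F_t(z)$.

Ties have probability zero and are broken by index.

**Lemma 1.** *The following hold for every realization and all coins.*

*(a) The functions $f^s_t$ and $\gamma^s_t$ are $\frac1{100}$-Lipschitz. At every point,*
$$\|f_t-f^s_t\|\le2\epsilon_s,\qquad \|F_t-F^s_t\|\le4.1a_{s+1},\qquad \|F_t(z)-z\|\le4.1a_1 .$$

*(b) At the submitted $z$, the center can compute $f_t(z)$ and $\gamma_t(z)$ from its observations.*

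*(c) In a marked $s$-block, it can compute $f^{s'}_t$ and $\gamma^{s'}_t$ at every point, for all $s'\le s$.*

*Proof.* (a) Each use of (2) adds at most $2\epsilon_{s-1}/\ell_s=1/(100h)$ to the Lipschitz constant, and $S\le h$. The claim for $\gamma^s_t$ is immediate.

The nearest grid point has no penalty in (2). Hence $\|f^s_t-f^{s-1}_t\|\le\epsilon_{s-1}$, and only grid points within $2\ell_s$ of $z$ matter. The three bounds follow from this, $\kappa^s_t\le a_s$, $\|\xi_t\|\le4$ and $\zeta_t\le a_1$.

(b) Let $\|g-z\|\le3\ell_s$. We show that every round $t'\in\Psi_{\phi,t}(g,k)$ displays $k$. This is clear if $t'$ is audited. Otherwise $t'$ is ordinary, and $t'\in O_\phi(g',k)$ for some $g'$ with $\|g'-z\|\le4\rho_\phi$. Therefore $\gamma_{t'}(z)\ge9.96\rho_\phi$, while by (a)
$$\operatorname{gap}_k(z+f_{t'}(z))\le6\ell_s+2.02\cdot4\rho_\phi+4\epsilon_{s-1}\le15\rho_\phi .$$
In a probe the noise favors $k$ over each rival by at least $2\gamma_{t'}(z)$, so $k$ wins.

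Now use induction on $s$ to show that the center can evaluate $f^s$ within distance $\ell_s$ of $z$, and $\kappa^s$ at $z$, in all rounds so far. The clicks needed belong to grid points within $3\ell_s$ of $z$, and were observed. The sets $O$ and $\Psi$ are needed only at grid points within $1000\rho_0$ of $z$. They are determined by contexts, coins and the values of $f^{s-1}$ within $(1000+P)\rho_0=Q\ell_s$ of $z$. For $s\ge2$ this radius is $\ell_{s-1}$, and for $s=1$ we have $f^0=0$.

(c) Because blocks are nested, these functions use only clicks from probes in the current $s$-block. In a marked block every probe displays its designated agent. ∎

### 3.2 Regret Analysis of *FreshLin*

Fix the submitted $z$ and a linear environment. Write
$$w_t=z+f_t(z),\qquad w^*_{t,k}=z_k+\ln\mu_k(x_t),\qquad \gamma_t=\gamma_t(z),\qquad \kappa_t=\sum_s\kappa^s_t(z).$$

Call round $t$ *accurate* if the following holds for all $s,k,\phi$ and all grid points $g$ within $2\ell_s$ of $z$: whenever $\Psi_{\phi,t}(g,k)$ covers $x_t$, its prediction is within $\mu_0Q^{-s}$ of $\mu_k(x_t)$. Accuracy is determined by $\mathcal F_{t-1}$ and $x_t$.

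**Lemma 2.** *With probability at least $1-3L^{-4}$, a learning epoch is* regular, *meaning that:*

1. *all its rounds are accurate;*
2. *on each $s$-block $\sum_t\kappa^s_t(z)\le m_sK/L$, and hence $\sum_t\kappa_t\le2hK$ on the epoch;*
3. *at least half of its rounds lie in no marked block.*

*Proof.* We show that each property fails with probability at most $L^{-4}$.

*Property 1.* Condition on the contexts, the coins and the clicks in probes of stages below $s$. This fixes the sets $\Psi$ of stage $s$, and their clicks remain independent.

Put $W^2=x_t^\top A_\Psi^{-1}x_t$. The prediction has bias at most $W$, and the squares of its weights on the clicks sum to at most $W^2$. By Hoeffding's inequality, its error exceeds $\alpha W$ with probability at most $2e^{-2n-8h}$. A union bound over at most $Lh^2n5^n$ predictions gives the claim.

*Property 2.* If $\kappa_t^s(z)>0$, then for some $k$ and $\phi$ we have $u_t\le\lambda_\phi$ and $t\in O_\phi(g,k)$ with $\|g-z\|\le1000\rho_\phi$. Since $\lambda_0\le1/L$, the case $\phi=0$ accounts for at most $M_1$ rounds of the epoch, except with probability $e^{-M_1}$.

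For $\phi\ge1$, cover this ball by $\lceil2000/c\rceil^n$ cubes of side $\rho_{\phi-1}$. Fix a cube, an agent $k$ and an $s$-block. Call a round *open* if $u_t\le\lambda_\phi$ and $t\in O_\phi(g,k)$ for some $g$ in the cube. Call it a *hit* if it is also an $(s,k)$-probe with $u_t\le\lambda_{\phi-1}$.

A hit belongs to all later sets $\Psi_{\phi-1,\cdot}(g,k)$ of the block, for *every* $g$ in the cube. So the earlier hits do not cover the context of an open round. The elliptical potential lemma [1, Lemma 11] says that, for any set of at most $L$ rounds,
$$\sum_t x_t^\top A_{<t}^{-1}x_t\le2d\ln(1+L/d),$$
where $A_{<t}$ is formed from the earlier rounds of the set. The right side is at most $2dh$, so there are at most $M_s$ hits.

Given the past, each open round is a hit with probability at least $e^{-\nu}/(16nh)$. By a Chernoff bound, there are at most $128nhe^\nu M_s$ open rounds, except with probability $e^{-M_s}$. Since $M_1\ge10^6(n+4h)$, a union bound over the at most $Lh^2n\,2000^n$ choices applies.

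Thus $\kappa^s_t(z)>0$ in at most $NQ^{2(s-1)}$ rounds per block, and the block sum is at most $a_sNQ^{2(s-1)}\le m_sK/L$. The bound for the epoch follows because there are at most $2L/m_s$ blocks of stage $s$.

*Property 3.* Let $y=L/(2hm_s)$, which is at least $20B^3$ by (1). At least $y$ blocks of stage $s$ are marked with probability at most $(4ehq)^y\le e^{-y}$. If this happens at no stage, the marked blocks contain at most $L/2$ rounds. ∎

**Lemma 3.** *In an accurate round, for every agent $i$,*
$$|\operatorname{mar}_i(w_t)-\operatorname{mar}_i(w_t^*)|\le\tfrac1{25}\max\big(\gamma_t,|\operatorname{mar}_i(w_t)|\big).$$
*In every round of a learning epoch, $|\operatorname{mar}_i(F_t(z))-\operatorname{mar}_i(w_t)|\le5\gamma_t$.*

*Proof.* The second statement follows from the ranges of $\xi_t$. For the first, we omit $t$ and begin by showing
$$|w_k-w_k^*|\le\max(\gamma,\operatorname{gap}_k(w))/50. \tag{3}$$

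Call stage $s$ *good* if the round lies in $O_0(g,k)\setminus O_P(g,k)$ for all $g$ within $2\ell_s$ of $z$. If stages $1,\dots,s$ are good, then $|f^s_k(z)-\ln\mu_k|\le\epsilon_s$. This holds for $s=0$. In the inductive step, $\ln\mu_k$ lies in the clipping interval of (2), and every relevant $\hat f_k(g)$ is within $\epsilon_s$ of it. The penalties are nonnegative and one of them is zero, so the minimum is also within $\epsilon_s$.

If all stages are good, (3) follows from $50\epsilon_S\le\eta\le\gamma$. Otherwise let $s$ be the first bad stage. The error is then at most $3\epsilon_{s-1}\le\ell_s/50$. For some $g$ within $2\ell_s$ of $z$, one of two things happens:

- The round lies in $O_P(g,k)$, and then $\gamma\ge\ell_s$.
- It lies outside $O_0(g,k)$, and then $\operatorname{gap}_k(w)\ge6\ell_s-4.04\ell_s-4\epsilon_{s-1}\ge\ell_s$.

This proves (3).

Let $y=\max(\gamma,|\operatorname{mar}_i(w)|)$ and $W=\max_{k\ne i}w_k$. By (3), $|w_i-w_i^*|\le y/50$, and $|w_k-w_k^*|\le(W-w_k+y)/50$ for $k\ne i$. Hence $|\max_{k\ne i}w_k^*-W|\le y/50$, and the lemma follows. ∎

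**Theorem 1.** *Let $H=\lceil\ln(ndT/\mu_0)\rceil$. In every linear environment, for all bids and all $T$,*
$$\mathbb E R_T\le\begin{cases}2^{O(n)}\,\mu_0^{-5}\,H^{O(1)}\sqrt{dT}&\text{in Setting 1},\\[2pt] n^6\,\mu_0^{-5}\,e^{O(\sqrt H)}\sqrt{dT}&\text{in Setting 2}.\end{cases}$$

*Proof.* In an accurate ordinary round, Lemma 3 gives $\operatorname{mar}_{I_t}(w_t^*)\ge-5.2\gamma_t$. The regret of that round is therefore at most $5.2(\zeta_t+\kappa_t)$. Also $\mathbb E\zeta_t=\eta(1+\ln(4/\eta))\lesssim h\eta$.

Charge $1$ for each posted or audited round, and $L$ for an irregular epoch. A learning epoch then has expected regret
$$\lesssim\beta L+hqL+h\eta L+hK+1\lesssim B^4K .$$
A non-learning epoch has regret at most $L\le2\beta L=2B^4K$. Finally,
$$B^4K\lesssim(C_0n/\mu_0)^4a_1^5\sqrt{NL},\qquad a_1=2000h^2c^P .$$
Substitute either setting and sum over the epoch lengths $L\le T$. ∎

### 3.3 Monotonicity of *FreshLin*

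Fix an agent $i$ and the other bids, and let $\bar z=\max_{k\ne i}z_k$.

**Theorem 2.** *For every realization and all coins, each round has a critical bid $\Theta_t\ge0$ that does not depend on $b_i$. Agent $i$ is displayed if $b_i>\Theta_t$, and is not displayed if $b_i<\Theta_t$.*

*Proof.* The type of a round does not depend on the bids. The claim is clear in posted rounds. In audited rounds, $\Theta_t=0$ if $j_t=i$ and $\Theta_t=\infty$ otherwise.

By Lemma 1(a), $F^s_t(z)-z$ is $\frac1{20}$-Lipschitz. So, as a function of $z_i\in\mathbb R$,
$$\operatorname{mar}_i(F^s_t(z))\ \text{ has all difference quotients in }[0.9,\,1.1]. \tag{4}$$
It therefore has a unique zero $\vartheta^s_t$. In an ordinary round $\Theta_t=e^{\vartheta_t}$, where $\vartheta_t=\vartheta_t^S$. ∎

Lemma 1(a) and (4) also give
$$|\vartheta_t-\vartheta^s_t|\le10a_{s+1},\qquad|\vartheta_t-\bar z|\le\Lambda. \tag{5}$$

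## 4 *M-FreshLin*: An Exit-Proof Mechanism

### 4.1 The Payment Rule

The center usually cannot compute $\vartheta_t$. It charges an upper bound and returns the difference in expectation, one stage at a time, in audited rounds.

When $i$ has the largest coordinate of $F_t(z)$, define
$$\begin{aligned}
\ln\Pi^0_t&=\min\big(z_i-\tfrac23\operatorname{mar}_i(F_t(z)),\ \bar z+\Lambda\big),\\
\ln\Pi^s_t&=\min\big(\ln\Pi^{s-1}_t,\ \vartheta^s_t+10a_{s+1}\big)\qquad(0<s<S),\\
\ln\Pi^S_t&=\vartheta_t .
\end{aligned}$$
By (4) and (5),
$$b_i\ge\Pi^0_t\ge\dots\ge\Pi^S_t,\qquad \ln\Pi^s_t-\vartheta_t\le\min\big(20a_{s+1},\ (z_i-\vartheta_t)/2\big). \tag{6}$$

> **Mechanism 1: *M-FreshLin***
>
> Allocate by Algorithm 1. Charge the displayed agent $i$ the following price per click.
>
> 1. In a posted round, charge its critical bid.
> 2. In an ordinary round, charge $\Pi^0_t$.
> 3. In an audited round, let $s$ be the largest stage whose current block is marked. Simulate an ordinary round with an independent copy of $(j_t,\xi_t)$. Let $\psi=\Pi_t^{s-1}-\Pi_t^s$ if $i$ wins the simulation, and $\psi=0$ otherwise. Charge $-n(1-q)^s\psi/q$.

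These prices can be computed by Lemma 1(b) and (c).

### 4.2 *M-FreshLin*: Game Theoretic Analysis

Let $\chi_t=\mathbf 1\{I_t=i\}r_{i,t}$. For $0\le\sigma\le S$, let $\tilde p^\sigma_t$ be $\Pi^\sigma_t$ in an ordinary round and $\Theta_t$ otherwise. Any product with $\chi_t$ is read as zero when $\chi_t=0$.

**Lemma 4.** *Fix a realization and a round $t$ of a learning epoch. Condition on all coins except $(j_t,\xi_t)$, their simulated copy, and the marks of the blocks of stages $1,\dots,\sigma$ that contain $t$. Then*
$$\mathbb E[\chi_tp_t]\le\mathbb E[\chi_t\tilde p^\sigma_t],$$
*with equality if $\sigma=S$.*

*Proof.* In a posted round the two sides agree. If the round is not posted and a current block of a stage above $\sigma$ is marked, then $\chi_tp_t\le0=\chi_t\tilde p_t^\sigma$. This case cannot occur when $\sigma=S$.

In the remaining case, the round is ordinary with probability $(1-q)^\sigma$. For $s\le\sigma$, the probability that $s$ is the largest marked stage and $j_t=i$ is $q(1-q)^{\sigma-s}/n$. Let $V$ indicate that $i$ has the largest coordinate of $F_t(z)$. The scores do not depend on the marks, so
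$$\mathbb E[\chi_tp_t]=r_{i,t}(1-q)^\sigma\,\mathbb E\Big[V\Big(\Pi^0_t-\sum_{s=1}^{\sigma}(\Pi_t^{s-1}-\Pi_t^s)\Big)\Big]=r_{i,t}(1-q)^\sigma\,\mathbb E[V\Pi_t^\sigma].$$
This equals $\mathbb E[\chi_t\tilde p_t^\sigma]$. ∎

**Theorem 3.** *M-FreshLin is EPIC and EPIR. Every agent's expected payment in every round is nonnegative.*

*Proof.* Lemma 4 with $\sigma=S$ gives $\mathbb E[\chi_tp_t]=\mathbb E[\chi_t\Theta_t]\ge0$, and the same holds trivially in non-learning epochs. The expected utility of round $t$ is thus $\mathbb E[r_{i,t}\mathbf 1\{b_i>\Theta_t\}(v_i-\Theta_t)]$. By Theorem 2, it is maximized at $b_i=v_i$. EPIR follows from (6) and the prices in the other two types of round. ∎

### 4.3 Exit-Proofness of *M-FreshLin*

Fix $T$, a value $v=v_i$, a bid $b=b_i$ and an exit time $\tau$. If $b\le v$, every click has nonnegative utility, so $U_i(b,\tau)\le U_i(b,T)\le U_i(v,T)$. Assume from now on that
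$$\Delta=\ln(b/v)>0 .$$
All random variables refer to the run in which $i$ bids $b$ and stays.

For $t>\tau$ in a learning epoch, let $\sigma(t)$ be the number of stages whose block containing $t$ starts after round $\tau$. By nesting, these are stages $1,\dots,\sigma(t)$. Put $\delta_t=20a_{\sigma(t)+1}$ if $\sigma(t)<S$, and $\delta_t=0$ otherwise. A round with $\sigma(t)=s-1$ lies in the $s$-block containing $\tau$. So $\delta_t$ vanishes outside the epoch of $\tau$, and
$$\sum_{t>\tau}\delta_t\le20\sum_sm_sa_s\le20hK. \tag{7}$$

For a given epoch, let $J$ be the set of its rounds in $(\tau,T]$ if the epoch contains $\tau$, and let $J=\emptyset$ otherwise. Define
$$\begin{aligned}
X&=\mathbb E\sum_{t\in J\text{ ordinary}}\chi_t\big(\Pi_t^{\sigma(t)}-\max(v,\Theta_t)\big)_+,\\
Y&=\mathbb E\sum_{t\in J\text{ posted}}\chi_t(v-\Theta_t)_+,\\
Z&=\mathbb E\sum_{t\le\tau\text{ in the epoch}}\chi_t(\Theta_t-v)_+ .
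\end{aligned}$$
Here $X$ is the overcharge that the agent escapes by leaving, $Y$ is surplus that it forgoes, and $Z$ is what overbidding costs it before it leaves.

**Lemma 5.** $U_i(b,\tau)-U_i(v,T)\le\sum_{\text{epochs}}(X-Y-Z)$.

*Proof.* The proof of Theorem 3 gives $U_i(v,T)-U_i(b,T)=\mathbb E\sum_{t\le T}\chi_t(\Theta_t-v)_+$. Hence
$$U_i(b,\tau)-U_i(v,T)=\mathbb E\sum_{\tau<t\le T}\chi_t\big(p_t-\max(v,\Theta_t)\big)-\mathbb E\sum_{t\le\tau}\chi_t(\Theta_t-v)_+ .$$
For $t_0<t$, the event $\{\tau=t_0\}$ depends on neither the coins of round $t$ nor the marks of blocks starting after $t_0$. By Lemma 4, replacing $p_t$ with $\tilde p_t^{\sigma(t)}$ in learning epochs can only increase the first expectation. Each posted or audited round then contributes $-\chi_t(v-\Theta_t)_+$. An ordinary round outside the epoch of $\tau$ has $\sigma(t)=S$ and contributes the same. Dropping nonpositive terms gives the lemma. ∎

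Let $\bar b=\min(b,e^{\bar z+\Lambda+1})$. We have $\Pi^s_t\le\bar b$. So by (6), each summand of $X$ is at most
$$\bar b\min(\delta_t,\Delta). \tag{8}$$
A positive summand requires $\Pi_t^{\sigma(t)}>v$, and hence $z_i-2\Delta<\vartheta_t\le z_i$ by (6). By (4), it therefore requires
$$0\le\operatorname{mar}_i(F_t(z))\le2.2\Delta. \tag{9}$$

**Theorem 4.** *On every realization, the exit gain is at most $20hK$, evaluated in the epoch containing $T$. In particular, it obeys the bounds of Theorem 1.*

*Proof.* Combine Lemma 5 with (7) and (8), and note that $20hK\le B^4K$. ∎

To remove the remaining gain, we show that contexts that make leaving attractive have already made overbidding costly.

**Theorem 5.** *For a sufficiently large absolute constant $C_0$, M-FreshLin is exit-proof in every i.i.d. linear environment.*

*Proof.* Fix a learning epoch, since $X=0$ in the others. It has at least two predecessors. Let $Z_1$ and $Z_2$ be the values of $Z$ one and two epochs earlier. We prove
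$$X\lesssim(Y+Z_1+Z_2)/C_0. \tag{10}$$
For large $C_0$ this gives $X\le(Y+Z_1+Z_2)/2$. Summing over epochs and applying Lemma 5 then proves the theorem.

Let $\omega_1\le\omega_2$ be the probabilities that the agent stays to the end of the epoch one earlier and two earlier, respectively. By (7) and (8),
$$X\le20hK\bar b\,\omega_1. \tag{11}$$
We may assume $\ln v<\bar z+\Lambda$ and $z_i\ge\bar z-\Lambda$. If the first inequality fails, no ordinary price exceeds $v$. If the second fails, $i$ wins no ordinary round, by (5). In both cases $X=0$.

**Step 1: posted rounds.** Let $t$ lie in this epoch or one of the two before it, and let $\mathcal I\subseteq[\bar z-2\Lambda,\bar z+2\Lambda]$ be an interval. Consider the event that round $t$ is posted, $j_t=i$, $\ln\Theta_t\in\mathcal I$ and $r_{i,t}=1$. Given $\mathcal F_{t-1}$, its probability is
$$\gtrsim\frac{\beta\mu_0|\mathcal I|}{n\Lambda}\gtrsim C_0\eta|\mathcal I| .$$
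The events $\{t\le\tau\}$ and $\{t\in J\}$ belong to $\mathcal F_{t-1}$.

Put $\bar\Delta=\min(\Delta,1)$, so that $\ln v\le\ln\bar b-\bar\Delta$. Taking $\mathcal I=[\ln\bar b-\bar\Delta/2,\ln\bar b]$ gives
$$Z_l\gtrsim C_0\,\eta L\,\bar b\,\bar\Delta^2\,\omega_l\qquad(l=1,2). \tag{12}$$
If $\Delta<1$, then $\bar b=b$, and taking $\mathcal I=[\ln v-2,\ln v-1]$ gives
$$Y\gtrsim C_0\,\eta\, b\,\mathbb E|J| . \tag{13}$$

These bounds settle (10) in three cases.

- If $\Delta\ge1$, use (11), (12) and $\eta L=B^3K\ge hK$.
- If $\Delta\le\eta$, use (8) and (13).
- If $\eta<\Delta<1$ and the previous epoch is not a learning epoch, then $\eta\gtrsim1/B$. So $\eta L\Delta^2\gtrsim BK\ge hK$, and (11) and (12) apply.

It remains to treat $\eta<\Delta<1$ when the previous epoch is a learning epoch.

**Step 2: an upper bound on $X$.** Let $D_t=|\operatorname{mar}_i(w^*_t)|$, which is a function of $x_t$ alone. The *scales* are the numbers $y=\Delta,2\Delta,4\Delta,\dots$ that do not exceed $2$. Exactly one of them exceeds $1$, and $\sum_y\Delta^2/y^2\le2$.

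The scale of round $t$ is the least scale $y\ge D_t$, or the largest scale if there is none. It is independent of $\mathcal F_{t-1}$. Let $\pi_y$ be the probability that it equals $y$.

Condition on $\mathcal F_{t-1}$, $x_t$ and $u_t$, and suppose that the round is accurate and has scale $y$. We claim that (9) has probability
$$\lesssim\frac\Delta y\Big(\frac\Delta y+\mathbf 1\{\kappa_t\ge y/24\}\Big). \tag{14}$$
This is trivial if $y\le12\Delta$. Otherwise $D_t>y/2$. By Lemma 3, (9) implies $D_t\le6\gamma_t+3\Delta$, and hence $\gamma_t\ge y/24$. For this we need either $\kappa_t\ge y/24$ or $\zeta_t\ge y/24$, and the latter has probability at most $24\eta/y\le24\Delta/y$. Given $\zeta_t$, $j_t$ and the other coordinates of $\xi_t$, the noise $\xi_{t,i}$ satisfies (9) with probability at most $1.1\Delta/\gamma_t$. This proves (14).

Multiply (14) by (8). Regularity of the epoch is independent of earlier epochs, so inaccurate rounds contribute at most $3bL^{-3}\omega_1$. We obtain
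$$X\lesssim b\sum_y\frac{\Delta^2}{y^2}W_y+bL^{-3}\omega_1,\qquad W_y=\mathbb E\sum_{t\in J\text{ of scale }y}\min(y,\delta_t+\kappa_t).$$

We bound $W_y$ in two ways. First, $W_y\le y\pi_y\mathbb E|J|$. Second,
$$W_y\lesssim hK\pi_y\omega_1+\frac{hK}L\,\mathbb E|J|+L^{-3}\omega_1. \tag{15}$$
To prove (15), suppose that the epoch is regular. Over all $s$, the $s$-blocks of full length contained in $J$ contribute at most $h|J|K/L$ to $\sum_s\sum_{t\in J}\kappa_t^s(z)$. For each $s$, every other round of $J$ is among its first $m_s$ or last $m_s$ rounds. Give each of those rounds the weight $a_s\ge\kappa_t^s(z)$.

These weights and $\delta_t$ are $\mathcal F_{t-1}$-measurable, because the last round of a nonempty $J$ is deterministic. Together they total at most $22hK$, by (7). Their expected total on rounds of scale $y$ is therefore at most $22hK\pi_y\omega_1$. An irregular epoch gives the last term of (15).

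Call a scale *heavy* if $y\le1$ and $y\pi_y>32hK/L$, and put
$$G=\sum_{y\text{ heavy}}\pi_y\Delta^2/y^2\le1 .$$
Use (15) for the heavy scales and the largest scale, and the first bound for the rest. This gives
$$X\lesssim b\frac{hK}L\,\mathbb E|J|+bhK\Delta^2\omega_1+bhKG\omega_1+bL^{-3}\omega_1. \tag{16}$$

**Step 3: heavy scales were costly in the previous epoch.** That epoch has $L/2$ rounds. Its parameters satisfy $h'\le h$, $K'\le K$ and $\eta\lesssim\eta'\le2\eta$.

For a heavy $y$, call one of its rounds *$y$-useful* if it is accurate, lies in no marked block, has scale $y$, and has $\kappa_t\le y$.

If that epoch is regular, at least $L/4$ of its rounds lie in no marked block, and at most $2hK/y\le L\pi_y/16$ rounds have $\kappa_t>y$. The marks are independent of the contexts. By a Chernoff bound, given at least $L/4$ unmarked rounds, fewer than $L\pi_y/8$ of them have scale $y$ with probability at most $e^{-L\pi_y/32}\le e^{-hK}$.

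There are $O(h)$ scales. So every heavy $y$ has at least $L\pi_y/16$ useful rounds, except on an event of probability $O(L^{-4})$ that is independent of earlier epochs.

Whether round $t$ is $y$-useful, and whether $t\le\tau$, is determined by $\mathcal F_{t-1}$, $x_t$, $u_t$ and the current marks. Condition on these, and suppose that the round is $y$-useful. With probability at least $\eta'/(8ny)$, it is not posted, $j_t=i$ and $\zeta_t\in[2y,4y)$. Here we used $\eta'\le2y$ and $y\le1$.

In that event $\gamma_t=\zeta_t$ and $D_t\le\gamma_t/2$, so Lemma 3 gives $|\operatorname{mar}_i(w_t)|\le\gamma_t$. Given the other noises, $\operatorname{mar}_i(F_t(z))$ is uniform on an interval of length $8\gamma_t$ that contains $[-2\gamma_t,2\gamma_t]$. It thus falls in $(0,0.45\Delta]$ with probability $\gtrsim\Delta/y$.

When it does, $i$ wins, and (4) gives $\vartheta_t\ge z_i-\Delta/2$. Hence $\Theta_t-v\gtrsim b\Delta$. A click follows with probability at least $\mu_0$. Each $y$-useful round $t\le\tau$ therefore adds
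$$\gtrsim\frac{\mu_0\eta}n\,b\,\frac{\Delta^2}{y^2}$$
to $Z_1$ in conditional expectation.

With probability at least $\omega_1-O(L^{-4})\omega_2$, the agent completes the previous epoch and all the counts of useful rounds hold. Since $\mu_0\eta L/n\ge C_0hK$ and $hK\le L$, we conclude that
$$bhKG\omega_1\lesssim Z_1/C_0+bL^{-3}\omega_2. \tag{17}$$

**Step 4: combining the bounds.** Recall that $hK\le\eta L$. The first term of (16) is $\lesssim Y/C_0$ by (13). The second is $\lesssim Z_1/C_0$ by (12). The third is bounded by (17).

What remains is $O(bL^{-3}\omega_2)$. This is $\lesssim Z_2/C_0$ by (12), because $\eta L\Delta^2\ge\eta^3L\ge L^{-1/2}$. This proves (10) and the theorem. ∎

## 5 Conclusion

*M-FreshLin* is ex-post truthful, needs no horizon, and has square-root regret. In i.i.d. linear environments it also gives an agent no reason to misreport and leave. Forgetting limits the pricing error that an agent can foresee, and noise at every scale makes overbidding cost more than that error is worth.

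The result establishes what is possible, and the mechanism is not practical as stated. Its constants are large, its running time is exponential in $n$, and audited rounds can pay rebates of up to $n\sqrt T$ per click. Exact exit-proofness is proved for i.i.d. environments; on arbitrary realizations we have only the bound of Theorem 4. It remains open whether that bound can be reduced to zero, whether the floor $\mu_0$ can be removed, and what the best dependence on $n$ is.

## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.

[2] K. Abhishek, S. Jain and S. Gujar. Designing truthful contextual multi-armed bandits based sponsored search auctions. arXiv:2002.11349, 2020.

[3] A. Archer, C. Papadimitriou, K. Talwar and É. Tardos. An approximate truthful mechanism for combinatorial auctions with single parameter agents. *Internet Mathematics* 1(2), 2004.

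[4] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3, 2002.

[5] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32(1), 2002.

[6] M. Babaioff, R. Kleinberg and A. Slivkins. Truthful mechanisms with implicit payment computation. *J. ACM* 62(2), 2015.

[7] M. Babaioff, Y. Sharma and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *SIAM J. Comput.* 43(1), 2014.

[8] D. Bergemann and J. Välimäki. The dynamic pivot mechanism. *Econometrica* 78(2), 2010.

[9] Y. Chen, S. Feng and S. Zhao. Contextual procurement auctions with bandit learning. arXiv:2607.05813, 2026.

[10] W. Chu, L. Li, L. Reyzin and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.

[11] N. Devanur and S. Kakade. The price of truthfulness for pay-per-click auctions. *EC*, 2009.

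[12] N. Gatti, A. Lazaric and F. Trovò. A truthful learning mechanism for contextual multi-slot sponsored search auctions with externalities. *EC*, 2012.

[13] H. Hu and D. Simchi-Levi. Optimal ex-post monotone allocation in adversarial multi-armed bandits. arXiv:2612.32604, 2026.

[14] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 1934.

[15] R. Myerson. Optimal auction design. *Math. Oper. Res.* 6(1), 1981.

[16] K. Nissim, R. Smorodinsky and M. Tennenholtz. Approximately optimal mechanism design via differential privacy. *ITCS*, 2012.

[17] C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research* 63(5), 2015.
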